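# An ℓ₁ Penalty Destroys Dual Acceleration: A Nearly Tight Lower Bound for Prox-SDCA and All Dual Span Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prox-SDCA minimizes an average of $n$ smooth losses with an $\ell_1$–$\ell_2$ regularizer in $\tilde O(n+\kappa)$ iterations, where $\kappa$ is the condition number. We study all methods that, like its gradient-based versions, evaluate gradients only at soft-thresholded linear combinations of earlier gradients. Without the $\ell_1$ term, this class contains methods with the accelerated complexity $\tilde O(n+\sqrt{n\kappa})$. We prove that for any positive $\ell_1$ weight, every method in the class needs $\Omega(\kappa/\log^{10}(\kappa/n))$ gradients in the worst case to reach an inverse polynomial accuracy. This holds even if examples and coefficients are chosen with full knowledge of the problem.

## 1 Introduction

Given matrices $X_1,\dots,X_n\in\mathbb R^{d\times k}$ and convex losses $\phi_1,\dots,\phi_n:\mathbb R^k\to\mathbb R$, we wish to minimize

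$$
P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w),
\qquad
g(w)=\tfrac12\|w\|_2^2+\tau\|w\|_1. \tag{1}
$$

This is the regularizer in the first application of the Prox-SDCA method of Shalev-Shwartz and Zhang [16]. In their notation, $\tau=\sigma/\lambda$. The dual objective and the primal point attached to $\alpha=(\alpha_1,\dots,\alpha_n)$ are

$$
D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\lambda g^*\Big(\frac1{\lambda n}\sum_iX_i\alpha_i\Big),
\qquad
w(\alpha)=\nabla g^*\Big(\frac1{\lambda n}\sum_iX_i\alpha_i\Big).
$$

The map $\nabla g^*$ applies the shrinkage $\mathrm{sh}_\tau(s)=\mathrm{sign}(s)(|s|-\tau)_+$ to each coordinate. We write $P^*=\min P=\max D$.

**Definition 1.** An instance has *condition number* $\kappa=R^2/(\lambda\gamma)$ if every $\phi_i$ is $(1/\gamma)$-smooth and every $X_i$ has operator norm at most $R$, in Euclidean norms. It is *normalized* if $\phi_i\ge0$ and $\phi_i(0)\le1$ for all $i$.

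On normalized instances, Theorem 1 of [16] gives an expected duality gap of at most $\epsilon$ after

$$
(n+\kappa)\log\frac{n+\kappa}{\epsilon} \tag{2}
$$

iterations. Options II–V of that algorithm evaluate one gradient $\nabla\phi_i(X_i^\top w(\alpha))$ and move $\alpha_i$ toward its negative. They differ only in the step size.

One could try to improve (2) by better sampling, longer steps, momentum in $\alpha$, or re-optimization over all stored gradients. When $\tau=0$, momentum replaces $\kappa$ by $\sqrt{n\kappa}$. We show that when $\tau>0$, all of these changes together gain at most logarithmic factors.

## 2 Main Results

We call any instantiation of the following procedure a *dual span method*.

> **Procedure Dual-Span**
>
> **Let** $\mathcal S_1=\dots=\mathcal S_n=\{0\}\subset\mathbb R^k$.
>
> **Repeat** $T$ times:
> - Choose any index $i$ and any $\alpha\in\mathcal S_1\times\dots\times\mathcal S_n$.
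> - Replace $\mathcal S_i$ by the span of $\mathcal S_i$ and $\nabla\phi_i(X_i^\top w(\alpha))$.
>
> **Output** any $\alpha\in\mathcal S_1\times\dots\times\mathcal S_n$.

The choices may be random, and they may depend on the whole instance, including its solution. Coefficients may have any sign and size. An iteration may change all $n$ dual vectors, and it need not increase $D$ or keep it finite.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\tau>0$, $n\ge1$, $\kappa\ge Cn$ and $\epsilon=(n/\kappa)^C$. There is a normalized instance of (1), with condition number $\kappa$ and $k\le d/n\le(\kappa/n)^C$, on which every run of Dual-Span with*

$$
T\le\frac{c\,\kappa}{\log^{10}(\kappa/n)}
$$

*outputs an $\alpha$ satisfying*

$$
P(w(\alpha))-P^*\ge\epsilon
\qquad\text{and}\qquad
P^*-D(\alpha)\ge\epsilon.
$$

*In particular, the duality gap $P(w)-D(\alpha)$ is at least $\epsilon$ for every $w$, including any average of the iterates.*

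Option V of Prox-SDCA is a dual span method, so (2) gives a nearly matching upper bound.

**Corollary 1.** *For $\tau>0$ and $\kappa\ge Cn$, the optimal worst-case number of gradients with which a dual span method reaches an expected duality gap below $(n/\kappa)^C$ is $\kappa$, up to factors polylogarithmic in $\kappa$. Prox-SDCA attains this bound.*

The theorem uses both generalizations of SDCA made in [16], namely a non-quadratic regularizer and losses with vector arguments. Both are necessary. The case $\tau=0$ is discussed in Section 3.2. If $k=1$, a single nonzero gradient already makes $\mathcal S_i$ the whole space.

The theorem has three limits. It does not cover Option I of [16], or other updates that use $\phi_i^*$ to leave the span of the gradients. It concerns inverse polynomial accuracy and does not establish a further factor $\log(1/\epsilon)$ as $\epsilon\to0$. For an averaged primal output, it bounds the duality gap but not the primal error alone.

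## 3 Applications

### 3.1 Sampling, step sizes, momentum and full correction

On a single instance, Theorem 1 applies to all of the following:

- Options II–V with any sampling rule and any step sizes, including greedy selection and exact line search.
- Heavy-ball, Nesterov or Anderson extrapolation of the dual vectors.
- Dual averaging with regularizer $g$ [19], with arbitrary weights.
- The generalized conditional gradient method on the dual [6], its fully corrective version, and the bundle method of [17]. Here a full gradient counts as $n$ iterations.

#### Related Work

Lower bounds of order $n+\sqrt{n\kappa}$, up to logarithms, are known for incremental gradient methods [12], proximal oracles [18] and oblivious dual methods [5]. Bounds linear in $\kappa$ were obtained for SDCA itself by analyzing it on quadratics [4]. Quadratic instances cannot give Theorem 1, because dual span methods accelerate on them.

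Step sizes alone can speed up gradient descent [3]. Recent lower bounds limit this effect [11, 13] and the effect of heavy-ball momentum [14]. Those results concern particular recursions with predetermined coefficients. Theorem 1 allows all linear combinations, chosen after seeing the instance.

### 3.2 Averaging before or after shrinkage

The method of Lan and Zhou [12] solves (1) with $\tilde O(n+\sqrt{n\kappa})$ gradients for every $\tau\ge0$. Start it at zero and use $g$ to define its prox-function. Its primal iterates then have the form $w(\alpha)$ with $\alpha_i\in\mathcal S_i$, and it evaluates gradients at linear combinations of these iterates.

If $\tau=0$, the map $\alpha\mapsto w(\alpha)$ is linear, so this is an accelerated dual span method. If $\tau>0$, averaging and shrinkage do not commute. By Theorem 1, the ability to query averages formed *after* shrinkage is worth a factor $\sqrt{\kappa/n}$, up to logarithms.

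#### Related Work

Burns and Liang [7] analyze schemes with one, two and three averages, and obtain acceleration with the last, which averages in the primal. Theorem 1 shows that no scheme that averages only gradients can achieve the same.

Dragomir et al. [8] rule out acceleration under relative smoothness, using a specially constructed mirror map. Aguirre and Ostrovskii [2] do so for the entropy. Those results exploit a weaker smoothness assumption, under which no first-order method accelerates. Our losses are smooth in the Euclidean norm, our regularizer is fixed, and acceleration is possible outside the class. We know of no published lower bound above $\tilde O(\sqrt{n\kappa})$ for this class.

## 4 Proofs

We borrow three standard devices: revealing a chain of subspaces one at a time [15], smoothing a piecewise linear function [9, 8], and taking $n$ orthogonal copies of one instance [1, 12].

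We also use the following inequality, valid whenever $D(\alpha)$ is finite:

$$
P^*-D(\alpha)\ge\frac{P(w(\alpha))-D(\alpha)}{n+\kappa}. \tag{3}
$$

It is Lemma 1 of [16] applied to one step from $\alpha$, with $s=n/(n+\kappa)$.

It is convenient to give each coordinate $l$ a weight $\omega_l>0$ and a threshold $L_l>0$. Put

$$
\|x\|^2=\sum_l\frac{x_l^2}{\omega_l},
\qquad
\bar g(x)=\tfrac12\|x\|^2+\sum_lL_l|x_l|,
$$

so that $\nabla\bar g^*(v)_l=\omega_l\,\mathrm{sh}_{L_l}(v_l)$. Gradients refer to the standard inner product, and linear forms are identified with their coefficient vectors. The proof rests on the following lemma.

**Lemma 1.** *Let $\ell\ge4$ be an integer, $N=2^\ell$, $U=2^{31}N^5$ and $0<\mu\le2^{-38}\ell^{-10}N^{-1}$. In some dimension at most $U$, there exist*

- *weights that are powers of two in $[U^{-3},U^2]$, and integer thresholds in $[1,U^{15}]$;*
- *a convex function $\phi\ge0$ that is $3$-smooth for $\|\cdot\|$, with $0<\phi(0)\le U^{61}$;*
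- *subspaces $E_0\subseteq E_1\subseteq\dots\subseteq E_N$,*

*such that the following holds for $\bar P=\phi+\mu\bar g$. If $t<N$, $v\in E_t$ and $\hat x=\nabla\bar g^*(v)$, then*

$$
\nabla\phi(\hat x)\in E_{t+1}
\qquad\text{and}\qquad
\bar P(\hat x)-\min\bar P\ge\tfrac12.
$$

### 4.1 Proof of Theorem 1

Let $K=\kappa/n$ and $\mu=3/K$. Apply Lemma 1 with the largest admissible $\ell$, which exists when $C$ is large. Then $N=\Omega(K/\log^{10}K)$ and $U\le K^{O(1)}$.

We obtain the common threshold $\tau$ by repeating features. Let $\rho=\tau U^2$, $\Omega=\mathrm{diag}(\omega_l)$ and $n_l=U^4\omega_lL_l^2$, which is a positive integer. Let $X$ have disjointly supported columns, the $l$-th having $n_l$ entries equal to $n_l^{-1/2}$. Its columns are orthonormal. Define

$$
\phi_1(a)=\rho^2\phi(\Omega^{1/2}a/\rho),
\qquad
P_1(w)=\phi_1(X^\top w)+\mu g(w).
$$

The loss $\phi_1$ is $3$-smooth in the Euclidean norm, so this one-example problem has condition number $K$.

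Since $\tau\sqrt{n_l}=\rho\sqrt{\omega_l}L_l$, the substitution $w=\rho X\Omega^{-1/2}x$ gives $P_1(w)=\rho^2\bar P(x)$. Under it, the point $\nabla g^*(X\alpha_1/\mu)$ corresponds to

$$
\hat x=\nabla\bar g^*\big(\Omega^{-1/2}\alpha_1/(\mu\rho)\big),
$$

and the loss gradient there is $\rho\,\Omega^{1/2}\nabla\phi(\hat x)$.

Take $n$ copies on disjoint sets of features, with $\lambda=\mu/n$. The condition number is $\kappa$, and $P$ and $D$ are the averages of the objectives of the copies. By Lemma 1 and induction, $\mathcal S_i\subseteq\Omega^{1/2}E_t$ after $t\le N$ evaluations of example $i$.

If $T\le nN/2$, at least half of the examples are evaluated fewer than $N$ times. Each such copy has primal error at least $\rho^2/2$. By (3) applied to that copy, its dual error is at least $\rho^2/(2(1+K))$. Both overall errors are therefore at least $\rho^2/(4(1+K))$.

Finally, divide the losses and $\lambda$ by $\rho^2\phi(0)$. This normalizes the instance and preserves $g$, $\kappa$ and the spans. The errors are now at least $1/(4(1+K)U^{61})\ge K^{-C}$, and $d/n=\sum_ln_l\le K^C$. ∎

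### 4.2 A tree of fine and coarse groups

We first describe the idea behind Lemma 1. Coordinates represent flow through a tree. Siblings switch on in a fixed order, and a later one receives flow only after the current one exceeds its capacity. The loss should count flow accurately without its gradient revealing the later siblings.

Each node therefore has two groups of children. A *fine* group counts accurately but overflows early. A *coarse* group has larger capacity and a slightly larger slope, so it takes over in a maximum before the fine group overflows. Each level costs a constant factor, and $O(\log\log N)$ levels suffice.

**Parameters.** Let $\ell_0=0$ and $\ell_h=\min\{\ell,\ \ell_{h-1}+1+\lfloor\ell_{h-1}/3\rfloor\}$. Let $H$ be the first index with $\ell_H=\ell$. Put $N_h=2^{\ell_h}$ and $m_h=N_h/N_{h-1}$. Then

$$
m_h\ge2,\qquad m_h^3\le8N_{h-1},\qquad 2^H\le N.
$$

For $1\le h<H$ we have $\ell_h+1\ge\frac43(\ell_{h-1}+1)$. Hence $\ell\ge(4/3)^{H-1}$, which gives $16^H\le16\ell^{10}$. Set

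$$
q=2^{H+13},\qquad
\delta=2^{-H-1},\qquad
\Gamma_h=(1+\delta)^{2^h-1},\qquad
\Lambda_h=16\cdot4^hq^2N_h.
$$

These satisfy $1\le\Gamma_h<2$, $\Gamma_h=(1+\delta)\Gamma_{h-1}^2$ and $12\mu\Lambda_H\le1$.

**The tree.** Each node $c$ has a coordinate $x_c$, a *resolution* $\theta_c$ and a *price* $\pi_c$. The root $r$ has height $H$, resolution $1$ and price $-2\Lambda_H$.

A node $p$ of height $h\ge1$ has a fine group $G_1$ and a coarse group $G_2$ of children, with

$$
\theta_{G_1}=\theta_p/2,\qquad \theta_{G_2}=4m_h^2\theta_p.
$$

Each group $G$ is an ordered list of $m_h$ *ordinary* nodes of height $h-1$ and resolution $\theta_G/(2m_h)$, followed by one *sink*. The sink is a leaf, of height $0$ and resolution $\theta_G/2$. Thus $\sum_{c\in G}\theta_c=\theta_G$. The $j$-th member of the list has price $j\Lambda_{h-1}$. The root also counts as ordinary.

A node $c$ of height $h$ has weight $\omega_c=\theta_c/q$ and *capacity* $M_c=qN_h\theta_c$. There are at most $4^HN\le N^3$ nodes, and $N^{-3}\le\theta_c\le N^3$. It follows that $qN$, $M_c$, $1/\omega_c$ and $|\pi_c|$ are all at most $U$.

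**The functions.** For a group $G$ with parent $p$, let $A_G=x_p-\sum_{c\in G}x_c$. Define recursively

$$
W_p=(-x_p-\theta_p)_++\sum_{G\text{ a group of }p}W_G,
\qquad
W_G=(-A_G-\theta_G)_++\sum_{c\in G}W_c.
$$

These penalize negative flow and flow created below a node. Put $S_p=x_p+W_p$, so that $S_p\ge-\theta_p$.

For a leaf, let $F_c=(x_c-\theta_c)_+$. For a node $p$ of height $h\ge1$ and one of its groups $G$, write $G'$ for the other group and define

$$
\begin{aligned}
J_G&=(A_G-\theta_G)_++(-x_p-\theta_p)_++W_{G'},\\
Y_G&=J_G+\sum_{c\in G}F_c,\\
F_p&=\max\big\{Y_{G_1},\ (1+\delta)\Gamma_{h-1}(Y_{G_2}-4\theta_{G_2})\big\}.
\end{aligned}
$$

The functions $W,J,Y,F$ are convex, piecewise linear and nonnegative.

**Lemma 2.** *For every $x$ and every node $p$ of height $h$:*

1. *$S_p-\theta_p\le F_p\le\Gamma_h(S_p+\theta_p)$. In particular, $x_p\le F_p+\theta_p$.*
2. *Every child $c$ of $p$ satisfies $F_c\le F_p+M_p/2$.*
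3. *If $F_p<M_p$ and the branch of $G$ attains the maximum in $F_p$, then $F_c<M_c$ for every ordinary $c\in G$.*
4. *In each coordinate, $W_p$ is $4$-Lipschitz and $F_p$ is $(8h+2)$-Lipschitz.*
5. *If $|x_c|\le\theta_c/4$ for $p$ and all its descendants, then $F_p$ vanishes near $x$.*

*Proof.* (1) This is immediate for leaves. For a group $G$ of $p$,

$$
\sum_{c\in G}S_c+J_G-S_p=-A_G+(A_G-\theta_G)_+-(-A_G-\theta_G)_+\in[-\theta_G,\theta_G].
$$

By induction, using $J_G\ge0$ and $S_c+\theta_c\ge0$,

$$
S_p-2\theta_G\le Y_G\le\Gamma_{h-1}(S_p+2\theta_G). \tag{4}
$$

The fine branch thus lies between $S_p-\theta_p$ and $\Gamma_{h-1}(S_p+\theta_p)$. The coarse branch is at most $\Gamma_hS_p$, because $\Gamma_{h-1}<2$.

(2) For both groups, $F_c\le Y_G\le F_p+4\theta_{G_2}$. Also $4\theta_{G_2}=16m_h^2\theta_p\le M_p/2$.

(3) An ordinary member of the coarse group has $M_c=2M_p$, so part 2 suffices. If the fine branch attains the maximum, (4) gives

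$$
S_p+\theta_p\ge(1+\delta)(S_p-6\theta_{G_2}),
$$

and so $S_p\le10\theta_{G_2}/\delta$. For an ordinary $c\in G_1$, (4) now yields

$$
F_c\le Y_{G_1}\le\frac{22\theta_{G_2}}\delta=\frac{352m_h^3\theta_c}\delta\le\frac{2816N_{h-1}\theta_c}\delta<M_c.
$$

(4) A coordinate occurs in at most four hinge terms of $W_p$, and likewise of $J_G$. It lies in the subtree of at most one child. Induction gives the Lipschitz constant $\Gamma_h(4h+1)$ for $F_p$.

(5) A group $G$ in the subtree, with parent $p'$, has $|A_G|\le(\theta_{p'}+\theta_G)/4<\theta_G$. Hence every hinge term vanishes near $x$. ∎

**The order of discovery.** Give the root the time interval $[0,N)$. In each group, divide the parent's interval equally among the ordinary members, in order.

At an integer time $t$, an ordinary node with interval $[s,s')$ is *future* if $t<s$, *current* if $s\le t<s'$, and *finished* if $t\ge s'$. A sink is finished if its parent is finished, and future otherwise. A node is *asleep* if its parent is future. Each group of a current node has exactly one current member.

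Let $E'_t$ be spanned by the coordinate vectors of finished nodes and the forms $A_G$ of groups whose parent is not future. These subspaces increase with $t$. Any $\xi\in E'_t$ satisfies, at every unfinished node $c$,

$$
\xi_c=a_{G(c)}-\sum_{G\text{ a group of }c}a_G \tag{5}
$$

for some numbers $a_G$. Here $G(c)$ is the group containing $c$, we set $a_{G(r)}=0$, and $a_G=0$ when the parent of $G$ is future.

The subspace $E_t$ defined below will contain $E'_t$. Fix $t<N$, and call a convex function *safe at $x$* if all its subgradients at $x$ lie in $E_{t+1}$. Nonnegative combinations of safe functions are safe. A maximum is safe if every branch attaining it is safe.

**Lemma 3.** *Let $\xi\in E'_t$, and consider the following conditions on $x$.*

- *(A) $x_c\ge-\theta_c/4$ for all unfinished $c$, and $|x_c|\le\theta_c/4$ for all asleep $c$.*
- *(B$_c$) $|x_c/\omega_c-(\xi_c-\pi_c)_+|\le q/4$.*

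*Then:*

1. *Under (A), $W_r$ is safe.*
2. *If (A) holds, (B$_c$) holds for all unfinished $c\ne r$, and $F_r<M_r$, then $F_r$ is safe.*
3. *If (B$_c$) holds for all unfinished $c$, including $r$, then $F_r\ge M_r$.*

*Proof.* Under (A), a term $(-x_c-\theta_c)_+$ either belongs to a finished node or vanishes near $x$. A term $(-A_G-\theta_G)_+$ either has $A_G\in E'_t$ or belongs to a group with a future parent $p$. In the latter case $-A_G\le(\theta_p+\theta_G)/4<\theta_G$, so it vanishes near $x$. This proves part 1. It also shows that $J_G$ is safe when the parent of $G$ is current.

Next, let $c$ be a current node of height $h$ with $F_c<M_c$. Suppose that condition (B) holds at $c$ and at the sinks of its groups. We claim that

$$
a_{G(c)}\le\pi_c+\Lambda_h. \tag{6}
$$

At any node $c'$, condition (B$_{c'}$) and Lemma 2(1) give

$$
\xi_{c'}-\pi_{c'}\le q(F_{c'}/\theta_{c'}+2).
$$

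For $c'=c$ the right side is at most $2q^2N_h$, which proves (6) if $h=0$. If $h\ge1$, each of the two sinks has $F_{c'}\le\frac32M_c$ and $\theta_{c'}\ge\theta_c/4$, so its right side is at most $7q^2N_h$. By (5), $a_{G(c)}$ is the sum of $\xi$ over $c$ and these two sinks. Therefore

$$
a_{G(c)}-\pi_c\le16q^2N_h+2(m_h+1)\Lambda_{h-1}\le\tfrac14\Lambda_h+\tfrac34\Lambda_h,
$$

which proves (6). At the root, (6) would say $0\le-\Lambda_H$. This proves part 3.

For part 2, we show by induction on height that $F_p$ is safe whenever $p$ is current and $F_p<M_p$. A current leaf is finished at time $t+1$, so its function is safe.

For an internal node $p$, take a group $G$ whose branch attains the maximum, and let $c$ be its current member. By Lemma 2(3), $F_c<M_c$, so $F_c$ is safe by induction. The term $J_G$ and the functions of finished members are also safe.

By (5) and (6), a future member $c'$ has $\xi_{c'}=a_G\le\pi_{c'}$. Hence $|x_{c'}|\le\theta_{c'}/4$. Its descendants are asleep, so $F_{c'}$ vanishes near $x$ by Lemma 2(5). Thus $Y_G$ is safe. ∎

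### 4.3 Embedding the tree in soft-thresholding

Condition (B) describes a shifted one-sided threshold, whereas shrinkage is odd. We produce the shift with a dual direction $b$ that moves each node close to its positive threshold.

A method can scale $b$ arbitrarily, or use huge coefficients to reach the negative thresholds. We therefore add functions $V_c$ that are always safe and that dominate the loss in those cases.

Let $L=U^{15}$ and $Z=U^{30}$. Put $\beta_r=1$, and $\beta_c=U^2$ for all other nodes. Add a coordinate $y_c$ for each node and one coordinate $x_*$. For each $c$ that is a node or the symbol $*$, add coordinates $z_{c,1},\dots,z_{c,N}$. The table defines the weights, the thresholds, the vector $b$ and a reference point $x^\circ$.

| Coordinate | Weight | Threshold | Entry of $b$ | Entry of $x^\circ$ |
|---|---|---|---|---|
| $x_c$ (node) | $\theta_c/q$ | $L$ | $L-\pi_c$ | $0$ |
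| $y_c$ | $\beta_c$ | $L$ | $L+q$ | $q\beta_c$ |
| $x_*$ | $1$ | $1$ | $Z$ | $Z-1$ |
| $z_{c,j}$ | $U^{-3}$ | $jU^7$ | $0$ | $0$ |

From now on $x$ denotes the vector of all coordinates. Define the linear forms

$$
\Delta_c=x_c+y_c+\sum_jz_{c,j}\quad(c\text{ a node}),
\qquad
\Delta_*=x_*+\sum_jz_{*,j},
$$

and the convex functions

$$
\begin{aligned}
Q_c&=U^5\big(\max_j|z_{c,j}|-1/N\big)_+ &&(c\text{ a node or }*),\\
V_*&=|\Delta_*-(Z-1)|+Q_*,\\
V_c&=\max\big\{|\Delta_c-q\beta_c|-q\beta_c/8,\ V_*\big\}+Q_c &&(c\text{ a node}).
\end{aligned}
$$

Since $\sum_j|z_{c,j}|\le1+Q_c$, we have

$$
|x_*-(Z-1)|\le V_*+1,
\qquad
|x_c+y_c-q\beta_c|\le V_c+1+q\beta_c/8. \tag{7}
$$

The loss is built in three steps:

$$
f_0=\max\Big\{F_r,\ \ 4(W_r+V_r),\ \ 40\sum_{c\text{ node}}V_c\Big\}, \tag{8}
$$

$$
f(\hat x)=\min_x\Big\{f_0(x)+\tfrac12\|x-\hat x\|^2\Big\},
\qquad
\phi(x)=f(x)+\frac12\Big(\frac{\langle b,x-x^\circ\rangle}{Z}-\mu Z\Big)^2.
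$$

The Moreau envelope $f$ is convex and $1$-smooth, and $0\le f\le f_0$. Also $\sum_l\omega_lb_l^2/Z^2\le2$. Thus $\phi$ is convex, nonnegative and $3$-smooth. Direct substitution gives $f_0(x^\circ)=0$ and

$$
0<\phi(0)\le40UZ+\tfrac92Z^2\le U^{61}.
$$

Let $E_t$ be spanned by:

- the subspace $E'_t$ and the vector $b$;
- the form $\Delta_c$ and the coordinate vectors of $z_{c,1},\dots,z_{c,t}$, for $c=*$ and for every node $c$ that is not asleep.

These subspaces increase with $t$.

### 4.4 Proof of Lemma 1

Fix $t<N$, $v\in E_t$ and $\hat x=\nabla\bar g^*(v)$. Write

$$
v=\xi+\zeta b+\sum_c\chi_c\Delta_c+v',
$$

where $\xi\in E'_t$ and $v'$ is supported on the $z$-coordinates listed in $E_t$. We have $\chi_c=0$ for asleep nodes.

Let $x$ attain the minimum defining $f(\hat x)$, and let $u=\nabla f(\hat x)$. Then

$$
u\in\partial f_0(x),\qquad x_l=\hat x_l-\omega_lu_l,\qquad f(\hat x)\ge f_0(x).
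$$

In Steps 1–5, all functions are evaluated at $x$. We show that $f_0$ is safe there and that $f_0\ge1$.

Put $B=q/64$. The definition (8) and Lemma 2(4) give the following bounds on $u$.

- On node coordinates and on the $y_c$, we have $|u_l|\le\max\{8H+2,40\}\le B$.
- On $x_*$, we have $|u_l|\le40U$.
- On $z_{c,j}$, we have $u_l=u'+u''$. The part $u'$ comes from $\Delta_c$ and satisfies $|u'|\le40U$. The part $u''$ comes from $Q_c$ and satisfies $|u''|\le40U^6$ and $u''z_{c,j}\ge0$.

**Step 1: every $Q_c$ is safe and controls $\chi_c$.** Call $j$ *active* if $|z_{c,j}|=\max_i|z_{c,i}|\ge1/N$. Subgradients of $Q_c$ are supported on active indices. If $j$ is active, the sign of $u''$ gives

$$
|\hat z_{c,j}|\ge|z_{c,j}|-40U^{-2}>0.
$$

For an asleep node, all $\hat z_{c,j}$ vanish. So no index is active, and $\sum_j|z_{c,j}|<1$.

For any other $c$, we have $\hat z_{c,j}=U^{-3}\mathrm{sh}_{jU^7}(\chi_c)$ whenever $j>t$. If some $j\ge t+2$ were active, then $|\hat z_{c,t+1}|\ge|\hat z_{c,j}|+U^4$. It would follow that

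$$
|z_{c,t+1}|\ge|z_{c,j}|+U^4-80U^{-2}-40U^3>|z_{c,j}|,
$$

a contradiction. Hence $Q_c$ is safe. The coordinate $z_{c,N}$ also gives

$$
|\chi_c|\le NU^7+U^3|z_{c,N}|+40U+40U^6\le U^8+Q_c/U^2. \tag{9}
$$

**Step 2: every $V_c$ is safe.** We have $\hat x_*=\mathrm{sh}_1(\zeta Z+\chi_*)$. By (7) and (9), $Z|\zeta-1|\le2V_*+2U^8$. Hence

$$
\eta:=2L|\zeta-1|\le(V_*+U^8)/U^{13}. \tag{10}
$$

Let $\psi(s)=\mathrm{sh}_L(L+s)$. This function is $1$-Lipschitz, satisfies $\psi(s)\ge s$, and equals $s_+$ for $s\ge-2L$. For every node,

$$
\Big|\frac{x_c}{\omega_c}-\psi(\xi_c+\chi_c-\pi_c)\Big|\le B+\eta,
\qquad
\Big|\frac{y_c}{\beta_c}-\psi(q+\chi_c)\Big|\le B+\eta. \tag{11}
$$

Step 1 and the definition of $E_t$ show that $V_*$ is safe, and that $V_c$ is safe if $c$ is not asleep. If $c$ is asleep, then $\xi_c=\chi_c=0$ and $0<\pi_c\le U$. By (10) and (11),

$$
|\Delta_c-q\beta_c|\le2U^2(B+\eta)+1<q\beta_c/8+V_*.
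$$

So $V_c=V_*+Q_c$ near $x$, and it is safe too. In particular, the third branch of (8) is safe.

**Step 3: if one of the first two branches attains (8), then $f_0\le U^{12}$.** By (11), $|y_c-q\beta_c|\le\beta_c(|\chi_c|+B+\eta)$. Combining this with (7), (9), (10) and $Q_c+V_*\le V_c$ gives

$$
|x_c|\le2V_c+2U^{10} \tag{12}
$$

for every node. By Lemma 2, $W_r\le4\sum_c|x_c|$ and $F_r\le10\sum_c|x_c|+2$, where the sums run over nodes. Each of the first two branches is therefore at most

$$
16\sum_c|x_c|+4V_r+2\le36\sum_cV_c+33U^{11}\le0.9f_0+33U^{11}.
$$

If one of them equals $f_0$, then $f_0\le330U^{11}\le U^{12}$.

**Step 4: if $f_0\le U^{12}$, then condition (A) holds.** In this case (9), (10) and (12) give $|\chi_c|\le U^{11}$, $\eta\le1$ and $|x_c|\le U^{12}$ for all nodes. Since $\psi(s)\ge s$, (11) implies

$$
\xi_c\le\Xi:=2U^{13}\qquad\text{for every node }c.
$$

Applied to sinks, this gives $a_G\le\Xi$ for each group with a current parent. Applied to that parent $p$, together with (5), it gives $a_G\ge a_{G(p)}-2\Xi$. Descending from the root, we obtain $a_G\ge-2H\Xi$. Every unfinished node therefore has

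$$
\xi_c\ge-(2H+2)\Xi\ge-U^{14}.
$$

For such nodes, both arguments of $\psi$ in (11) exceed $-2L$. Thus

$$
\Big|\frac{x_c}{\omega_c}-(\xi_c+\chi_c-\pi_c)_+\Big|\le B+1,
\qquad
\Big|\frac{y_c}{\beta_c}-(q+\chi_c)_+\Big|\le B+1. \tag{13}
$$

Since $B+1\le q/4$, condition (A) follows. By Step 3 and Lemma 3(1), the second branch of (8) is safe whenever it attains the maximum.

We also record that, when $f_0\le U^{12}$ and $c$ is unfinished,

$$
|x_c|+V_c+1\le4\beta_c\quad\Longrightarrow\quad(\mathrm B_c). \tag{14}
$$

Indeed, (7) and (13) then give $|(q+\chi_c)_+-q|\le q/8+B+5<q$. Hence $|\chi_c|\le q/8+B+5$. By (13), the error in (B$_c$) is at most $q/8+2B+6\le q/4$.

**Step 5: $f_0$ is safe and $f_0\ge1$.** First suppose that $f_0\le8q$. Lemma 2(1–2) gives $x_c\le8q+(H+1)U$ for every node, and $-x_c\le\theta_c+W_r\le U+2q$. So (14) applies to every unfinished $c\ne r$.

Now suppose that the first branch attains (8). By Step 3, we may use (13), which gives $y_r\ge-B-1$. Then (7) gives $x_r\le V_r+2q-1$. By Lemma 2(1),

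$$
f_0=F_r\le2(x_r+W_r+1)\le2(V_r+W_r)+4q\le f_0/2+4q.
$$

Thus $F_r=f_0\le8q<M_r$, and Lemma 3(2) shows that $F_r$ is safe. We have now covered every branch, so $f_0$ is safe and $u\in E_{t+1}$. Since $b\in E_0$, it follows that $\nabla\phi(\hat x)\in E_{t+1}$.

If $f_0<1$, then $|x_r|\le2$ and $V_r\le1$, so (14) applies to the root as well. Lemma 3(3) then gives $F_r\ge M_r>1$, a contradiction. Hence $f(\hat x)\ge f_0\ge1$.

**Step 6: the error at $\hat x$.** Expanding the square in $\phi$ shows that, for every point $x'$,

$$
\bar P(x')=f(x')+\frac{\langle b,x'-x^\circ\rangle^2}{2Z^2}+\mu\big(\bar g(x')-\langle b,x'\rangle\big)+\text{constant}.
$$

The function $\bar g-\langle b,\cdot\rangle$ is separable. By the table, each of its terms other than the root term is minimized at $x^\circ$. The root term vanishes at $x^\circ$ and is at least $-2\Lambda_H(x'_r)_+$. Since $f(x^\circ)=0$,

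$$
\bar P(\hat x)-\bar P(x^\circ)\ge f(\hat x)-2\mu\Lambda_H(\hat x_r)_+.
$$

Finally, $\hat x_r\le x_r+B/q\le F_r(x)+2\le3f(\hat x)$. Using $12\mu\Lambda_H\le1$, we conclude that

$$
\bar P(\hat x)-\min\bar P\ge(1-6\mu\Lambda_H)f(\hat x)\ge\tfrac12.\qquad∎
$$

The subdifferential rules and the properties of the Moreau envelope used above can be found in [10].
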